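# LEARNING INTEGER LATTICES: THE MISTAKE BOUND AS THE VOLUME OF A BOX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The on-line learning of an integer lattice in $\mathbf Z^k$ is revisited. Helmbold, Sloan, and Warmuth proved that the closure algorithm errs at most $k+\lfloor k\log(n\sqrt k)\rfloor$ times on instances whose components are bounded by $n$ in absolute value. A short proof of exactly this bound is given. One induction shows that $m$ mistakes produce a box, with sides at most $2n\sqrt k$, whose pieces cover the unit cube $2^m$ times. Hence $2^m\le(2n\sqrt k)^k$. The proof uses no lattice bases, determinants, or subgroup indices, and it treats all mistakes alike.

**Key words.** integer lattices, closure algorithm, mistake bounds

**AMS subject classifications.** 68Q32, 11H06

## 1. Introduction.

An integer lattice is an additive subgroup of $\mathbf Z^k$. A natural way to learn one from examples is to predict with the lattice generated by the positive examples received so far. Each mistake enlarges this lattice, so the question is how often a lattice can be enlarged by a short vector. The main theorem of Helmbold, Sloan, and Warmuth [5, Thm. 5.1] gives the answer: at most
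$$k+\left\lfloor k\log(n\sqrt k)\right\rfloor$$
times, if no component exceeds $n$ in absolute value. (Here $k,n\ge1$, and $\log$ is taken to base two.)

The proofs known to us separate the steps that raise the rank from those that do not. They count the latter by relating the index of a sublattice to a determinant. In this paper we avoid both the separation and that relation. We read the bound as $2^m\le(2n\sqrt k)^k$, where $m$ is the number of steps, and give each side a direct meaning. The left side counts points of a coset inside a certain box, and the right side bounds the volume of that box. The only prerequisites are Gram–Schmidt orthogonalization and elementary properties of volume.

## 2. Methods and outline.

A *target* lattice in $\mathbf Z^k$ is hidden from the learner. In each trial the learner receives an *instance* $x\in\mathbf Z^k$, guesses whether $x$ belongs to the target, and is then told the answer. A wrong guess is a *mistake*. We write $\mathcal L^k(n)$ for the class of integer lattices with instances restricted to $\{-n,\dots,n\}^k$.

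The *closure* of a set of vectors is the set of their integer combinations. The *closure algorithm* guesses "yes" exactly on the closure of the earlier positive instances. This closure is called its *hypothesis*.

DEFINITION. Given $x_1,\dots,x_m\in\mathbf Z^k$, let $\Lambda_0=\{0\}$ and $\Lambda_i=\Lambda_{i-1}+\mathbf Zx_i$. The sequence is *growing* if $x_i\notin\Lambda_{i-1}$ for every $i$. A *coset* of $\Lambda_i$ is a set $y+\Lambda_i$, where $y$ is any point of $\mathbf R^k$.

**2.1. Example: One dimension.** Take a growing sequence in $\mathbf Z$, and let $Q=[-|x_1|,|x_1|]$. Every coset of $\Lambda_1$ has at least two points in $Q$. Every coset of $\Lambda_2$ contains two disjoint cosets of $\Lambda_1$, so it has at least four. Continuing, we find that every coset of $\Lambda_m$, and therefore every translate of $\mathbf Z$, has at least $2^m$ points in $Q$. Thus $Q$ has length at least $2^m$, and $2^m\le2n$. The general proof is this argument with a box in place of the interval.

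**2.2. How good is the bound?** For context we recall the lower bound of [5, §§3–4]. Let $P=p_1\cdots p_s$ be the largest product of initial primes that is at most $2n$, and let $e_1,\dots,e_k$ be the unit vectors. Consider the $ks$ instances $(P/p_i)e_j$. The instance $(P/p_i)e_j$ is outside the closure of the others, since it alone has a $j$th component not divisible by $p_i$. Every labeling of these instances is therefore consistent with some lattice, and any learner can be forced into $ks$ mistakes. The prime number theorem gives $s\sim\ln n/\ln\ln n$. So for large $n\ge k$ the upper bound is within a factor $O(\log\log n)$ of optimal.

**2.3. Earlier proofs.** The proof in [5] follows the determinant of $\Lambda_i$ as $i$ increases. It needs a basis for each $\Lambda_i$, a basis-independent determinant in every rank, and the fact that this determinant is at least one. A step that raises the rank multiplies the determinant by at most $n\sqrt k$. Any other step divides it by the index of $\Lambda_{i-1}$ in $\Lambda_i$.

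The shortest earlier argument we know, and the closest to ours, is that of Hemkemeier and Vallentin [6, Thm. 3.1]. They form the lattice $L'$ generated by the vectors that raise the rank, and pass to the chain of lattices $L'+\Lambda_i$. The other steps remain strict in this chain, the indices multiply, and their product is a quotient of determinants. They finish with Minkowski's second theorem; for integer lattices, finishing with Hadamard's inequality instead gives the bound of [5]. Buna-Marginean, Cheval, Shirmohammadi, and Worrell [3, Prop. 3.1] bound chains of constant rank by means of the Smith normal form and Hadamard's inequality.

**2.4. Our proof and its advantages.** We borrow two devices. The first is rounding along Gram–Schmidt directions, as in Babai's nearest plane method [1]. Keeping several planes at each level, as we do, appears in the variant of Lindner and Peikert [8]. The second is Blichfeldt's device [2] of cutting a set along the integer grid and stacking the pieces.

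What we add is to apply the rounding to the whole linearly dependent sequence of mistakes. A vector whose Gram–Schmidt component is zero still doubles the number of points, but it adds no side to the box. Consequently a single inductive step handles every mistake. The box has $2^k$ times the volume used in [6] for $L'$, but we never need to know this. The auxiliary chain, the index formula, and the appeal to Hadamard's inequality all drop out.

**2.5. Outline of the paper.** Section 3 proves the main theorem and shows that it is sharp. The proof uses nothing from above except the definition of a growing sequence. Section 4 concludes. For completeness, the Appendix verifies that the closure algorithm can be run within the resource bounds of [5].

## 3. Mistake bounds.

The following is the main theorem of [5].

THEOREM 3.1. *If $x_1,\dots,x_m\in\mathbf Z^k$ is a growing sequence with all components bounded by $n$ in absolute value, then*
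$$m\le k+\left\lfloor k\log(n\sqrt k)\right\rfloor .$$

*Proof.* Append in turn each unit vector that is not yet in the lattice. This preserves the hypotheses and cannot decrease $m$, so we may assume that $\Lambda_m=\mathbf Z^k$. Let $u_i$ be the component of $x_i$ orthogonal to $x_1,\dots,x_{i-1}$, possibly zero, and put
$$S_i=\{\,y\in\mathbf R^k:\ |y\cdot u_i|\le\|u_i\|^2\,\}.$$

We claim that *every coset $y+\Lambda_i$ has at least $2^i$ points in $S_1\cap\dots\cap S_i$.* This is trivial for $i=0$, where the intersection is $\mathbf R^k$. Let $i\ge1$. Since $x_i\cdot u_i=\|u_i\|^2$, we can add an integer multiple of $x_i$ to $y$ so that $-\|u_i\|^2\le y\cdot u_i\le0$. As $u_i$ is orthogonal to $\Lambda_{i-1}$, the two subsets
$$y+\Lambda_{i-1}\qquad\text{and}\qquad y+x_i+\Lambda_{i-1}$$
of our coset then lie in $S_i$. They are disjoint because $x_i\notin\Lambda_{i-1}$. By induction each has at least $2^{i-1}$ points in $S_1\cap\dots\cap S_{i-1}$, and the claim follows.

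The nonzero $u_i$ form an orthogonal basis of $\mathbf R^k$. Hence $Q=S_1\cap\dots\cap S_m$ is a rectangular box, with $k$ sides of lengths $2\|u_i\|\le2\|x_i\|\le2n\sqrt k$. Cut $Q$ along the integer grid and translate the pieces into $[0,1)^k$. A point $y$ of this cube is covered once for each point of $y+\mathbf Z^k$ in $Q$, so by the claim it is covered at least $2^m$ times. Therefore
$$2^m\le\operatorname{vol}Q\le(2n\sqrt k)^k .$$
Since $m$ is an integer, taking logarithms gives the theorem. □

COROLLARY 3.2. *The closure algorithm makes at most $k+\lfloor k\log(n\sqrt k)\rfloor$ mistakes when learning $\mathcal L^k(n)$.*

*Proof.* The hypothesis is always contained in the target. So the mistakes occur exactly on positive instances outside the hypothesis, and only these instances change it. They form a growing sequence. □

For example, the sequence $(1,1),(1,-1),(1,0)$ has $u_3=0$. Its box is the square with corners $(\pm2,0)$ and $(0,\pm2)$, whose area is exactly $2^3$. The doubling used in Sylvester's construction of Hadamard matrices extends this example.

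THEOREM 3.3. *The bounds of Theorem 3.1 and Corollary 3.2 are attained whenever $k$ and $n$ are powers of two.*

*Proof.* Put $f(k)=k+k\log(n\sqrt k)$, so that $f(2k)=2f(k)+k$. In dimension one, the sequence $n,n/2,\dots,1$ is growing and has length $f(1)$. Given a growing sequence $x_1,\dots,x_m$ in $\{-n,\dots,n\}^k$, consider the $2m+k$ vectors
$$(x_1,x_1),\dots,(x_m,x_m),\quad(x_1,-x_1),\dots,(x_m,-x_m),\quad(e_1,0),\dots,(e_k,0).$$
The first block is growing. The map $(a,b)\mapsto a-b$ sends that block to zero and sends $(x_i,-x_i)$ to $2x_i\notin2\Lambda_{i-1}$. It sends $(e_j,0)$ to $e_j$, while all earlier images have even $j$th component. Thus the whole sequence is growing, and induction gives length $f(k)$ for every power of two $k$. With target $\mathbf Z^k$, the closure algorithm errs on every term. □

*Remark.* Sharpness for infinitely many $k$ and $n$ is stated in [5, §5]. The sequence described there starts from $n$ times a Hadamard matrix and continues with $(0,\dots,0,kn/2)$, which is out of range when $k\ge4$. The sequence above stays in range.

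## 4. Conclusions.

The mistake bound for integer lattices comes from one doubling argument: each mistake doubles the number of points that every coset is guaranteed to have in a Gram–Schmidt box. The term $k$ in the bound comes from the factor two in each side of the box. The term $k\log(n\sqrt k)$ comes from the lengths of the instances.

## 5. Appendix: An implementation of the closure algorithm.

Nothing in §3 depends on this appendix, and its methods are standard. As in [5], the hypothesis is kept in Hermite normal form, following Kannan and Bachem [7] and using the reduction order of Chou and Collins [4]. We bound the entries by the usual argument with minors (cf. [9, Chap. 5]), which makes the auxiliary batch algorithm of [5] unnecessary.

The *leading position* of a nonzero vector $v$ is the least $q$ with $v[q]\ne0$. We store generators $h_1,\dots,h_r$ of the hypothesis, with leading positions $q_1<\dots<q_r$. They satisfy
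$$d_j:=h_j[q_j]>0,\qquad 0\le h_i[q_j]<d_j\quad(i<j).$$
Initially $r=0$. To *reduce $v$ by $h_j$* is to subtract $\lfloor v[q_j]/d_j\rfloor h_j$ from $v$.

ALGORITHM H. On instance $x$:

1. *Prediction.* Reduce a copy of $x$ by $h_1,\dots,h_r$ in this order. Answer "yes" if and only if the result is zero.
2. *Update* (after a mistake). Set $v:=x$.
   - (a) While $v\ne0$ and its leading position is some $q_j$, do the following. Put $t=v[q_j]$. Use Euclid's algorithm to find $g=\gcd(d_j,t)=ad_j+bt$ with $|a|\le|t|$ and $|b|\le d_j$. Replace $(h_j,v)$ by $(ah_j+bv,\ (d_jv-th_j)/g)$.
   - (b) If $v\neq0$, choose the sign that makes its leading component positive, insert it into the list according to its leading position, and increase $r$.
   - (c) For $i=r-1$ down to $1$, reduce $h_i$ by $h_{i+1},\dots,h_r$ in this order.

Step 1 yields a vector $w$ congruent to $x$ modulo the hypothesis, with $0\le w[q_j]<d_j$ for all $j$. A nonzero integer combination $\sum c_jh_j$ cannot have this property, since its first nonzero coefficient $c_j$ gives the component $c_jd_j$ at position $q_j$. So step 1 tests membership correctly.

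Each replacement in (a) has determinant one and moves the leading position of $v$ to the right. Steps (b) and (c) also preserve the generated lattice, and they restore the required form. Hence Algorithm H implements the closure algorithm.

Let $D=(n\sqrt k)^k$ and $E=kD$.

LEMMA 5.1. *Between trials, $d_1\cdots d_r\le D$, and every stored entry has absolute value at most $E$.*

*Proof.* Assume $r\ge1$. Let $H$ have columns $h_1,\dots,h_r$, and let $B$ have $r$ linearly independent positive instances seen so far as its columns. Then $B=HU$ for a nonsingular integer matrix $U$. So each $r\times r$ minor of $H$ is, in absolute value, at most the corresponding minor of $B$. The latter is at most $D$ by Hadamard's inequality, which bounds a determinant by the product of the column lengths.

Rows $q_1,\dots,q_r$ of $H$ form a triangular matrix with determinant $\delta=d_1\cdots d_r\le D$ and entries in $[0,\delta]$. By Cramer's rule, every row of $H$ is a combination of these rows with coefficients of absolute value at most $D/\delta$. Its entries are therefore bounded by $rD\le E$. □

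THEOREM 5.2. *Algorithm H stores at most $k$ vectors, with entries of $O(k\log(2nk))$ bits. A prediction takes $O(k^2)$ arithmetic operations and an update takes $O(k^3+k\log(nk))$. All intermediate numbers have $O(k^2\log(2nk))$ bits.*

*Proof.* The storage bound follows from Lemma 5.1. A prediction makes at most $k$ vector operations and an update makes $O(k^2)$. Step (a) uses each old $h_j$ at most once, so its gcd computations take $O(\sum_j(1+\log d_j))=O(k+\log D)$ operations in all.

Let $V$ be the largest absolute value of a component of the vector being processed. A replacement in (a) produces entries of absolute value at most $2EV$. So does a reduction, because the vector we reduce by is already in final form and obeys Lemma 5.1. There are at most $k$ replacements, followed by at most $k$ reductions of each vector. Thus no number exceeds $n(2E)^{2k}$ in absolute value. □
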